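# Graduated Non-Convexity with Worst-Case Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Graduated Non-Convexity (GNC) replaces a non-convex energy by a convex one and follows a local minimum while the original energy is restored. This work bounds the energy of the result by a multiple of the global minimum, for arbitrary data and independently of the number of samples. The setting is a directly observed signal with a quadratic data term and a smoothness weight $\lambda\ge1$. Each stage is assumed to end in a local minimum without raising the energy of that stage.

For the weak string, the Blake-Zisserman GNC is proven to be within a factor $O(\log\log\lambda)$ of the optimum. This order is sharp when all such descents are allowed. For the weak membrane on a rectangular grid of any fixed dimension, a new GNC followed by one explicit rounding is proven to be within a factor $O(\log^3\lambda)$. In contrast, GNC by Gaussian smoothness focusing can lose a factor of order $\lambda^{1/3}$ on two samples.

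## 1 Introduction

Reconstruction with discontinuities leads to non-convex energies, as in the line process of Geman and Geman [1]. Blake and Zisserman [2] introduced GNC to minimize such energies by local descent. They analysed it on special inputs, such as an isolated step, and showed that it can miss the global minimum. Nielsen [3] constructed a GNC by Gaussian convolution of the smoothness function. In his experiments on the weak string both methods missed the optimum, the Gaussian one usually by less. His comparison raises two questions: how large can the loss of a GNC be, and how does it depend on the chosen smoothness functions?

GNC has since become a standard tool in robust estimation [4], but a recent survey still describes it as lacking optimality guarantees [5]. The closest general results are conditional. Mobahi and Fisher [6] bound the end point of Gaussian continuation by a complexity measure of the particular objective. Hazan, Levy and Shalev-Shwartz [7] prove convergence under the assumption that successive smoothed objectives have nearby minimizers and are strongly convex around them.

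Bounds for all inputs are known for combinatorial methods. Dynamic programming solves the weak string exactly. Graph cuts give a factor 2 for the Potts model [8], with statistical consequences [9]. For truncated quadratics on a finite label set, they give a factor of the order of the square root of the truncation level [10].

This work gives bounds for all inputs for GNC itself. To my knowledge they are the first of their kind for the weak string and the weak membrane. As in [6], the change of energy is accumulated along the continuation. The new step is to bound the rise caused by one stage in terms of the *global* minimum, using only that the current solution is a *local* minimum.

Sections 3 and 4 state the guarantees, and Section 5 compares them with smoothness focusing. The longer proofs are in the appendices.

## 2 Surface reconstruction

Let $c$ be real data on a rectangular grid in $\mathbb Z^d$ with $n$ sites. Neighbouring sites are joined by bonds, and $Du_e$ is the difference of $u$ across the bond $e$. The energy is

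$$E(u)=\|u-c\|^2+\sum_e f(Du_e),\qquad f(t)=\min(\lambda t^2,1).\tag{1}$$

This is the weak string for $d=1$ and the weak membrane for $d\ge2$. The smoothness function $\lambda\min(t^2,T^2)$ of [3] reduces to (1) when $u$ and $c$ are divided by $T\sqrt\lambda$, so energy ratios do not depend on $T$. Throughout,

$$\lambda\ge1,\qquad L=\sqrt\lambda,\qquad E^*=\min E=E(u^*).$$

The letter $C$ denotes positive constants that depend only on $d$.

A GNC is specified by smoothness functions $f_0,\dots,f_K$. Replacing $f$ by $f_k$ in (1) gives an energy $E_k$, and $E_0$ must be convex. The algorithm is:

> $u^0$ = a minimizer of $E_0$
> for $k=1,\dots,K$
> &emsp; $u^k$ = a local minimum of $E_k$ with $E_k(u^k)\le E_k(u^{k-1})$
> endfor

Any such sequence is called a *run*. The upper bounds hold for every run, so they do not depend on the descent method. The time needed to reach a local minimum is not analysed.

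## 3 GNC of the weak string

At stage $k\ge0$ put

$$\kappa=2^{k-2},\qquad h=\sqrt{1/\kappa+1/\lambda},\qquad q=\frac1{\lambda h}.$$

The functions of Blake and Zisserman, with the concavity doubled at each stage, are

$$f_k(t)=\begin{cases}\lambda t^2&|t|\le q,\\ 1-\kappa(h-|t|)^2&q<|t|<h,\\ 1&|t|\ge h.\end{cases}\tag{2}$$

A bond is called *elastic*, *soft* or *broken* in these three ranges. Since $f_0''\ge-\frac12$, the energy $E_0$ is convex.

**Theorem 1** *Let $d=1$ and $\lambda\ge1$. Use the functions (2), and let $K$ be the first stage with $\kappa>3L$.*

*(a) For all data, every run satisfies*
$$E(u^K)\le C\log\log(16\lambda)\,E^*.$$

*(b) For every sufficiently large $\lambda$ there are data and a run with*
$$E(u^K)\ge C^{-1}\log\log\lambda\;E^*>0.$$

Only soft bonds gain energy between stages, and stability keeps them at least $\kappa$ apart. A cluster of optimal discontinuities can then be charged substantially only at the few stages that match its size or its height. Part (a) is proven in Appendix A.

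Part (b) is proven in Appendix B. It uses the freedom in the definition of a run, and does not exclude a constant factor for a particular descent method.

## 4 GNC of the weak membrane

In higher dimensions we use a new family. For $k\ge1$ put

$$R=\exp k,\qquad h=\sqrt{k/R},\qquad q=h/R.$$

Let $g_k$ be the even function with $g_k(0)=0$ and

$$g_k'(t)=\gamma_k\min\Big(R^2t,\ \frac1h\log_+\frac ht\Big)\quad(t>0),\qquad \gamma_k=\Big(1-\frac{k+2}{2R}\Big)^{-1}\in[1,3].\tag{3}$$

The two branches meet at $t=q$, and $g_k(t)=1$ for $|t|\ge h$. Put $g_0=g_1/(40d)$. Then $g_0''\ge-1/(2d)$, and the first energy is convex because $\|D\|^2\le4d$.

Two features of (3) drive the proof. The stiffness at zero grows with the spatial scale $R$, so that stability can be tested on boxes of side $R$. The logarithmic slope gives even small openings enough concavity for this test to control their energy.

The final rounding uses *tiles of size* $\rho\ge1$. Cut each side of the grid into intervals with lengths in $[\lceil\rho\rceil,2\lceil\rho\rceil)$, leaving a shorter side uncut. The tiles are the products of these intervals. Tiles that touch, also diagonally, are neighbours, and $Q^+$ is the union of $Q$ and its neighbours. The cutoff

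$$\eta_Q=\min\Big(1,\ \frac{(\lceil\rho\rceil+1-\operatorname{dist}_\infty(\cdot,Q))_+}{\lceil\rho\rceil}\Big)$$

equals 1 within distance 1 of $Q$, vanishes outside $Q^+$, and satisfies $|D\eta_Q|\le1/\rho$.

To round an image $u$, take $\rho=L$ and $a=L^{-1/2}$. The data are not used.

1. Among the values of $u$ on $Q^+$, let $y_Q$ minimize $\sum_{i\in Q^+}\min((u_i-y)^2,a^2)$.
2. Let $\delta_Q$ be the largest $|y_Q-y_{Q'}|$ over tiles $Q'\subset Q^+$. On $Q$, put $Y=\sum\eta_{Q'}y_{Q'}/\sum\eta_{Q'}$ if $\delta_Q\le a$, and $Y=y_Q$ otherwise.
3. Put $\hat u=Y+a\operatorname{sgn}(u-Y)\lfloor|u-Y|/a+\vartheta\rfloor$. Choose $\vartheta\in[0,\frac12]$ so that the second term changes across as few bonds as possible.

**Theorem 2** *Let $d\ge1$ and $\lambda\ge1$, and use the functions $g_k$. For all data, every run satisfies the following.*

*(a) If $K\ge1$ is the first stage with $h^2\le1/L$, then the rounding $\hat u$ of $u^K$ has*
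$$E(\hat u)\le C\log^3(2\lambda)\,E^*.$$

*(b) If $K\ge1$ is the first stage with $h^2\le1/\lambda$, then without rounding*
$$E(u^K)\le C\log^3(2\lambda)\,\big(E^*+n/\sqrt\lambda\big).$$

*In both cases $K\le1+2\log\lambda$.*

The proof is in Appendix C.

## 5 Comparison with smoothness focusing

The Gauss GNC of [3] uses $f_\sigma=f*G_\sigma$, where $G_\sigma$ is the Gaussian of standard deviation $\sigma$. It starts at a value of $\sigma$ that makes the energy convex and lets $\sigma$ decrease to zero.

**Theorem 3** *For every $\lambda\ge1$ there is a signal of two samples on which the Gauss GNC, from any convex start, follows a continuous path of strict local minima and ends with energy at least $C^{-1}\lambda^{1/3}E^*$.*

**Proof** Take $c=(0,A)$ with $A=C_1\lambda^{-1/6}$ and $C_1\ge4$. The mean of $u$ decouples, and the remaining energy in $t=u_2-u_1$ is $\frac12(t-A)^2+f_\sigma(t)$.

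The function $1-f$ lies in $[0,1]$ and is supported in $[-1/L,1/L]$. Also $\sup_\sigma|G_\sigma^{(j)}(x)|\le C|x|^{-j-1}$ for $j=1,2$. Hence $|f_\sigma^{(j)}(t)|\le C/(LA^{j+1})$ for $t\ge A/2$. With $C_1$ a large absolute constant, this gives

$$|f_\sigma'|\le A/4,\qquad|f_\sigma''|\le\tfrac12\qquad\text{on }[A/2,3A/2],\text{ for all }\sigma.$$

So this interval contains exactly one stationary point. It is a strict local minimum, depends continuously on $\sigma$, and tends to $A$ as $\sigma\to0$. When the energy is convex it is the unique global minimum. The algorithm therefore ends at $u=c$, with energy 1, while a constant signal has energy $A^2/2$.
**End of proof**

Gradient flow cannot leave the interval, so a discrete schedule with gradient flow gives the same result. There is no conflict with the ramp experiments of [3], which were made at $\lambda=1$.

## 6 Conclusion

A GNC can carry a global guarantee even though it loses track of the global minimum, and the size of the guarantee depends strongly on the smoothness functions. On the weak string, the worst ratio over all data and runs has order $\log\log\lambda$ for the Blake-Zisserman functions, and at least $\lambda^{1/3}$ for Gaussian focusing. On rectangular grids of any fixed dimension, the functions (3) and one rounding give a ratio $O(\log^3\lambda)$.

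The constants have not been optimized. No claim is made for the Blake-Zisserman functions when $d\ge2$, or for the sharpness of the exponent 3.

## Appendix A

This appendix proves Theorem 1(a). The first two lemmas describe a local minimum. The next three compare it with $u^*$.

Put $\omega(s)=1-(1-|s|)_+^2$. Direct minimization shows that

$$f_k(t)=\min_p\{\lambda(t-p)^2+\omega(p/h)\},\tag{4}$$

with the minimum at $p=t-\tau/\lambda$, where $\tau=f_k'(t)/2$. Always $|\tau|\le1/h$. An elastic bond has $p=0$, and a broken bond has $\tau=0$. On a soft bond $p$ and $\tau$ have the same sign, with $|p|=sh$ and $|\tau|=(1-s)/h$ for some $s\in(0,1)$.

Let bond $e$ join the sites $e$ and $e+1$, and add fictitious broken bonds $0$ and $n$. At a local minimum $u$ of $E_k$ we have $u-c+D^T\tau=0$. Therefore

$$Dc=p+H\tau,\qquad H=DD^T+\lambda^{-1}I.\tag{5}$$

Put $P=\langle\tau,p\rangle=\sum_{\rm soft}s(1-s)$. A *segment* is a maximal interval of sites joined by elastic bonds.

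**Lemma 1** *At a local minimum $u$ of $E_k$,*
$$E_{k+1}(u)\le E_k(u)+P\le2E_k(u).$$
*A segment that ends at a soft bond has at least $\kappa$ sites. If $\kappa>3L$, there is no soft bond and $E_k(u)=E(u)$.*

**Proof** From one stage to the next, $h$ decreases by a factor of at most $\sqrt2$. Keep $p$ fixed in (4). Only soft bonds change, and concavity gives $\omega(\sqrt2s)-\omega(s)\le s(1-s)\le\omega(s)$. This proves the first claim.

The second-order coefficient of $f_k$ is at most $\lambda$ everywhere. It is $-\kappa$ on soft bonds and at most 0 on broken bonds. Shifting a segment of $l$ sites that ends at a soft bond therefore gives $l-\kappa\ge0$.

Next use a variation that is zero to the left of a soft bond, and falls linearly from 1 to 0 over $m=\lceil L\rceil$ bonds to its right (or until the string ends). It gives $\kappa\le m+\lambda/m\le3L$.
**End of proof**

From now on $1\le\kappa\le3L$, so that $1\le\kappa h^2\le4$. Let $\theta$ equal $\tau$ on the non-elastic bonds and satisfy $H\theta=0$ on the elastic bonds. Pairing (5) with $\theta$ gives

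$$W:=\langle\theta,Dc\rangle=P+\langle\theta,H\theta\rangle.\tag{6}$$

**Lemma 2** *We have $|\theta|\le1/h$, $|\theta_e-\theta_{e-1}|\le8h$ and $\|H\theta\|_1\le C_0hW$, with an absolute constant $C_0\ge1$.*

**Proof** Consider a segment of $l$ sites. Number its bonds $0,\dots,l$, including the two end bonds, and put $a=\theta_0$, $b=\theta_l$. If both ends are broken, then $\theta=0$ on the segment. Otherwise $l\ge\kappa\ge h^{-2}$.

Inside the segment, $\theta_{j+1}-2\theta_j+\theta_{j-1}=\theta_j/\lambda$. The maximum principle gives $|\theta_j|\le1/h$ and $|\theta_j|\le|a|\varrho^j+|b|\varrho^{l-j}$, where $\varrho<1$ solves $\varrho+1/\varrho=2+1/\lambda$. Since $\sum_{j\ge1}\varrho^j\le L$,

$$\sum_{0<j<l}|\theta_j|\le\mu(|a|+|b|),\qquad\mu=\min(l,L).$$

Every first difference on the segment is thus bounded by

$$\gamma=|a-b|/l+\mu(|a|+|b|)/\lambda\le8h,$$

and the segment contributes at most $3\gamma$ to $\|H\theta\|_1$.

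Let $P_S$ be the sum of $s(1-s)$ over the soft end bonds, and put

$$G_S=\sum_{j=1}^l(\theta_j-\theta_{j-1})^2+\lambda^{-1}\sum_{j=0}^l\theta_j^2.$$

Then $(a-b)^2/l\le G_S$. Summing $a^2\le2\theta_j^2+2j\sum_i(\theta_i-\theta_{i-1})^2$ over $0\le j<\mu$ gives $\mu a^2/\lambda\le4G_S$, and likewise for $b$.

For $x\in\{a,b,a-b\}$, the number $hx$ is within $2P_S$ of an integer. Every real $y$ satisfies $|y|\le\operatorname{dist}(y,\mathbb Z)+2y^2$, so

$$|x|/h\le2P_S/h^2+2x^2.$$

Using $h^2l\ge1$ and $h^2L\ge\frac13$, we get $\gamma/h\le C(P_S+G_S)$. Summation over the segments and (6) finish the proof.
**End of proof**

Let $J=\{e:\lambda(Du^*_e)^2>1\}$, and let $p^*$ equal $Du^*$ on $J$ and zero elsewhere. Then $|J|\le E^*$. The next lemma uses the dual bound on the residual that is familiar from total variation denoising [11].

**Lemma 3** *At each stage there is a decomposition $Dc=p^*+\beta+H\xi$ with $\|\xi\|_\infty\le1/(2C_0h)$. The sum of $\|\beta\|_1/h$ over the stages is at most $CE^*$.*

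**Proof** The signal $u^*$ minimizes the quadratic energy in which the bonds of $J$ are cut. Hence $Dc=p^*+H\tau^*$ with $\tau^*=\lambda(Du^*-p^*)$, and $\langle\tau^*,H\tau^*\rangle=E^*-|J|$. Define

$$\Phi(\mu)=\min_\xi\{\langle\xi,H\xi\rangle+2\mu\|H(\tau^*-\xi)\|_1\}\in[0,E^*].$$

Take $\mu=\sqrt\kappa/(4C_0)$, let $\xi$ be the minimizer, and put $\beta=H(\tau^*-\xi)$. Since $H$ is invertible, optimality says that $\xi/\mu$ is a subgradient of $\|\cdot\|_1$. So $\|\xi\|_\infty\le\mu\le1/(2C_0h)$. Finally,

$$\Phi(\mu)-\Phi(\mu/\sqrt2)\ge(2-\sqrt2)\mu\|\beta\|_1\ge C^{-1}\|\beta\|_1/h,$$

and the left side telescopes over the stages.
**End of proof**

Insert this decomposition in (6). By Lemma 2 the term $\langle H\theta,\xi\rangle$ is at most $W/2$, so

$$P\le W\le2\langle\theta,p^*\rangle+2\|\beta\|_1/h.\tag{7}$$

Cover the bonds by the *windows* $I_j=[j\kappa,(j+2)\kappa)$, $j\in\mathbb Z$. Let $\chi_j$ be the hat function on $I_j$ with peak 1 at $(j+1)\kappa$. Then

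$$\langle\theta,p^*\rangle=\sum_jX_j,\qquad X_j=\langle\chi_j\theta,p^*\rangle,$$

and only windows that meet $J$ contribute.

Fix a power of two $M\ge2$, and let $\Delta$ be the sum of $p^*$ over a window. A window that meets $J$ is *exceptional* if

$$\kappa<M,\qquad\text{or}\qquad\operatorname{diam}(J\cap I_j)>\kappa/M,\qquad\text{or}\qquad h/M<|\Delta|<M^2h.$$

Otherwise it is *regular*. Let $V_j$ be the part of $E_k(u)+E(u^*)$ that comes from the bonds of the window and their end sites. If the window meets $J$, then $V_j\ge1$.

**Lemma 4** *Every window has $X_j\le C+\langle\chi_j,|\beta|\rangle/h$. A regular window has $X_j\le CV_j/\sqrt M$.*

**Proof** Put $\phi=\chi_j\theta$, extended by zero to $\mathbb Z$. It is bounded by $1/h$, is $9h$-Lipschitz, and vanishes on broken bonds. By (5) and Lemma 3,

$$X_j=\langle\phi,p\rangle+\langle H\phi,\tau-\xi\rangle-\langle\phi,\beta\rangle.$$

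The window has at most two soft bonds, so the first term is at most 1. The vector $H\theta$ is bounded by $Ch$ and is supported at the ends of segments with at least $\kappa$ sites. A window contains a bounded number of such ends. The product rule and Lemma 2 now give $\|H\phi\|_1\le Ch$, which proves the first claim.

Let the window be regular. On its sites define $y$ by $Dy=p^*-1_{\rm broken}Du$, with $y=u^*-u$ at the first site. Then

$$|y-(u^*-u)|\le2\kappa q+2h+\sqrt{2\kappa V_j/\lambda}\le Ch\sqrt{V_j},$$

so $\|y\|^2\le CV_j$. Put $r=\kappa/M$, a positive integer. Let $\Gamma=[e_1,e_2]$ be the smallest interval containing $J\cap I_j$, so that $e_2-e_1\le r$.

Suppose first that $\phi$ has a zero within distance $r$ of $\Gamma$. Then $\psi=\phi\,(1-\operatorname{dist}(\cdot,\Gamma)/r)_+$ is $Ch$-Lipschitz and is supported on at most $Cr$ bonds. Hence

$$X_j=\langle\psi,Dy\rangle=\langle D^T\psi,y\rangle\le Ch\sqrt{rV_j}\le CV_j/\sqrt M.$$

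Otherwise all integers within distance $r$ of $\Gamma$ are unbroken bonds of the window. So $y$ equals a constant $y_-$ on $r$ sites to the left of $\Gamma$, and equals $y_+=y_-+\Delta$ on $r$ sites to the right. Thus $ry_\pm^2\le CV_j$ and $(\Delta/h)^2\le CMV_j$. Summation by parts gives

$$X_j=\phi_{e_1}\Delta+\sum_{i=e_1+1}^{e_2}(\phi_i-\phi_{i-1})(y_+-y_i)\le|\Delta|/h+Ch\sqrt{rV_j}.$$

By regularity, $|\Delta|/h$ is either at most $1/M$ or at least $M^2$. In both cases it is at most $CV_j/M$.
**End of proof**

**Lemma 5** *Over all stages there are at most $C|J|\log M$ exceptional windows.*

**Proof** At each stage at most $2|J|$ windows meet $J$. This settles the stages with $\kappa<M$.

Let $\nu(x)$ be the largest size of a subset of $J$ whose mutual distances exceed $x$. Among the windows with $\operatorname{diam}(J\cap I_j)>\kappa/M$, keep those in the most frequent class of $j$ modulo 4. Start with a set that attains $\nu(4\kappa)$. For each kept window, remove the point of this set in $[(j-1)\kappa,(j+3)\kappa)$, if there is one, and insert the two extreme points of $J\cap I_j$. The new set has mutual distances above $\kappa/M$. So the number of windows of the second kind is at most

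$$4\big(\nu(\kappa/M)-\nu(4\kappa)\big).$$

The sum over the stages is at most $4|J|\log_2(4M)$.

For the third kind we count the distinct sets $J\cap I_j$. The non-empty intersections of $J$ with dyadic intervals are nested or disjoint, so there are at most $2|J|$ of them. Call them blocks. Each block occurs over an interval of scales, and each set $J\cap I_j$ is one block or two consecutive blocks.

At the lowest scale where two given consecutive blocks both occur, one of them occurs for the first time. Charge the pair to that block. No block is charged more than twice, so there are at most $6|J|$ distinct sets. Each has a fixed $\Delta$. It therefore meets the third condition at no more than $C\log M$ stages, in at most two windows per stage.
**End of proof**

**Proof of Theorem 1(a)** Let $V=\max_{k\le K}E_k(u^k)$. Since $f_0\le f$, we have $E_0(u^0)\le E^*$, and Lemma 1 bounds the next two energies by $4E^*$. For $2\le k<K$ we have $1\le\kappa\le3L$. Add (7) over these stages, and use Lemmas 1, 3, 4 and 5 with $\sum_jV_j\le C(V+E^*)$. This gives

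$$V\le CE^*\log M+\frac{CK}{\sqrt M}(V+E^*).$$

Choose $M$ of order $K^2$, so that the last coefficient is at most $\frac12$. Then $V\le CE^*\log K$. Finally, $E(u^K)=E_K(u^K)$ by Lemma 1, and $K\le C\log(2\lambda)$.
**End of proof**

## Appendix B

**Proof of Theorem 1(b)** Put $m=\lfloor\frac1{100}\log_2\lambda\rfloor$ and $N=2^{20m}$, with $m$ large. A *step* $(A,l)$ consists of $l$ zeros followed by $l$ samples of value $A$. The signal has the following pieces:

- the steps $(2^{-j},N)$ for $1\le j\le2m$;
- $m$ *seeds*, each a step $(\frac58 2^{-m},\,8\cdot4^m)$;
- a *store* of $m^2$ samples that alternate between $0$ and $1/m$.

Join the pieces with offsets so large that the joining bonds are broken in all states below. Local minimality can then be checked piece by piece. Clearly $0<E^*\le Cm$.

On a string of $l\le2N$ samples, elimination of $u$ by means of (4) leaves the energy

$$\langle Dc-p,G(Dc-p)\rangle+\sum_e\omega(p_e/h),\qquad G=H^{-1}.\tag{8}$$

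Since $\|(DD^T)^{-1}\|\le l^2$ and $\lambda\ge N^5$,

$$G_{ee'}=\min(e,e')\big(1-\max(e,e')/l\big)+O(1/N).$$

The entry $G_{ee}$ is proportional to $\sinh(\alpha e)\sinh(\alpha(l-e))$ for some $\alpha>0$, so it is largest at the middle bond. For a step, we may therefore replace $p$ by $\min(\|p\|_1,A)$ on that bond without raising (8). This follows from the triangle inequality and the subadditivity of $\omega$. So a global minimum of a step is found by minimizing over one variable.

*Seeds.* At $\kappa=4^m$ the energy of a seed is $4(s-\frac58)^2+\omega(s)+o(1)$, where $s=2^mp$. Its minimum is at $s=\frac12+o(1)$. At the next stage $\omega(s)$ becomes $\omega(\sqrt2s)$, and the derivative at $\frac12$ becomes $2\sqrt2-3\ne0$. Moving to the new minimum releases energy at least $1/C$ per seed.

*Store.* Let $\kappa\ge4^m$ and $0\le a\le m^2-2$. Break the first $a$ bonds and take $p=0$ on the remaining string. There $|\tau|\le1$, and $u$ is within $o(1/m)$ of a constant in $[\frac1{3m},\frac2{3m}]$. This state is a local minimum. Its energy lies in $[a,a+1]$ and does not depend on the stage.

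*Excited steps.* Let $\kappa=4^i$ with $m<i\le2m$, and let $A=2^{-j}$ with $1\le j<i$. The step $(A,N)$ has minimum energy 1. We construct a second local minimum. Put

$$x=2^{i+j}+1,\qquad b=2^{i-j+1},\qquad x'=\kappa+b,$$

so that $b<x<x'$. Break the string $x$ samples before the jump, and leave the left part equal to the data. On the right part, let only the bond $x'$ have $p\ne0$. Then $\tau_e=AG_{ex}-pG_{ex'}$, and the condition $\tau_{x'}=(1-p/h)/h$ gives

$$p=\frac{AG_{x'x}-1/h}{G_{x'x'}-1/h^2}.$$

Up to errors $O(\kappa^3/N)=O(2^{-8m})$, the following hold.

- The denominator is $b>0$, so (8) is strictly convex in this variable. Also $p=h/2$.
- The values $\tau_e$ rise linearly to $1/h-(x-b)h/2$ at $x$, and fall linearly to $1/(2h)$ at $x'$. Beyond $x'$ they are smaller, by the maximum principle.
- The broken bond has opening $A-h/2\ge3h/2$.

The margins exceed the errors, so this is a local minimum. By (8) its energy is at most $2^{i-j}+4$. At the next stage its energy rises by $\omega(1/\sqrt2)-\omega(\frac12)+o(1)>\frac1{10}$.

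*The run.* Keep every piece at a global minimum unless stated otherwise. At $\kappa=2\cdot4^m$, use the energy released by the seeds to put the store in a state with $a$ of order $m$. Let $w=\lfloor\frac12\log_2m\rfloor$. For $i=m+1,\dots,2m$ do the following.

1. At $\kappa=4^i$, excite the steps with $i-w\le j<i$. This costs $X\le C\sqrt m$. Pay for it by lowering $a$ by $\lceil X\rceil+1$.
2. At the next stage, return these steps to their minima. Raise $a$ by $\lfloor X+w/10\rfloor-1$.

Both moves satisfy the descent condition, and together they raise $a$ by at least $w/10-4$. The value of $a$ stays in $[0,m^2-2]$ and ends above $C^{-1}m\log m$. Leave the store unchanged afterwards. Then $E(u^K)\ge C^{-1}E^*\log m$.
**End of proof**

## Appendix C

This appendix proves Theorem 2, with $R$, $h$ and $q$ as in Section 4. Lemma 6 is an elementary lattice counterpart of the Poincaré inequality for functions with jumps [12]. Lemma 7 is the main estimate, and its truncated test functions follow an idea from elliptic equations [13]. Lemma 8 uses the standard device of a random threshold, as in [14].

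**Lemma 6** *Let $v$ be an image, $t=Dv$ and $b>0$, and take tiles of size $\rho$. There are values $y_Q$ of $v$ on $Q^+$ such that*

$$\sum_Q\sum_{i\in Q^+}\min((v_i-y_Q)^2,b^2)\le C\sum_e\min(\rho^2t_e^2,\ \rho b|t_e|,\ \rho b^2).$$

**Proof** Join $i,j\in Q^+$ by the path that adjusts the coordinates in order. It has at most $C\rho$ bonds. Group them by which of $\rho t^2$, $b|t|$ and $b^2$ is smallest. Use the Cauchy-Schwarz inequality on the first group and $\min(x^2,b^2)\le b|x|$ on the second. This gives

$$\min((v_i-v_j)^2,b^2)\le C\sum_{e\in\rm path}\min(\rho t_e^2,b|t_e|,b^2).$$

Each bond lies on at most $C\rho|Q^+|$ paths. Sum over $i$, and take $y_Q=v_j$ for a $j$ that does no worse than the average. The boxes $Q^+$ have bounded overlap.
**End of proof**

Fix $k\ge1$. Write $g=g_k$ and $P(t)=tg'(t)$. From (3) and $Rh^2=k$,

$$0\le P\le C,\qquad|g'|\le3Rh=3k/h,\qquad g'^2\le3R^2P,\qquad P(t)\le3h^2\ \text{ for }|t|\le q.\tag{9}$$

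We also have

$$g_{k+1}\le g_k+CP.\tag{10}$$

Indeed, the next value of $h$ lies in $[h/2,h]$. For $0\le t\le h/2$, integration of (3) gives $g_{k+1}(t)\le CP(t)$. For $h/2\le t\le h$ the slope $g'$ decreases, so $1-g(t)\le(h-t)g'(t)\le P(t)$. For $t\ge h$ both functions equal 1.

**Lemma 7** *Let $u$ be a local minimum of $E_k$, where $k\ge1$. For every image $z$,*

$$\sum_eP(Du_e)\le CkZ,\qquad Z=\|c-z\|^2+\sum_e\min(R^2(Dz_e)^2,k).$$

**Proof** Put $t=Du$, $\zeta=Dz$, $w=u-z$ and $Z_e=\min(R^2\zeta_e^2,k)$. Let $J=\{e:Z_e=k\}$. Outside $J$ we have $|\zeta|\le h$. The bonds of $J$ contribute at most $CZ$, and bonds with $|t|\ge h$ contribute nothing.

Take tiles of size $R$, and apply Lemma 6 to $z$ with $b=h$. Assign each remaining bond to a tile $Q$ that contains one of its ends, and write $y=y_Q$. The bond belongs to at least one of three classes, where the stated condition holds at both ends:

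1. $|w|\le6h$;
2. $|z-y|\ge2h$ and $|u-y|\le3h$;
3. $|u-y|\ge2h$.

Indeed, outside class 3 both ends have $|u-y|\le3h$. If the bond is also outside class 2, both ends have $|z-y|\le3h$, and it is in class 1.

Let $\pi$ be truncation to $[-6h,6h]$, and put $\chi(x)=\min((|x|/h-1)_+,1)$. For every test function $\phi$, stationarity gives

$$\sum_eg'(t_e)D\phi_e=2\langle c-z,\phi\rangle-2\langle w,\phi\rangle.\tag{11}$$

If $|\phi|\le Ch$, a bond of $J$ contributes at most $Ck=CZ_e$ in absolute value to the left side.

*Class 1.* Take $\phi=\pi(w)$. The right side of (11) is at most $\|c-z\|^2-\|\phi\|^2$. On each bond $D\phi$ is $t-\zeta$ times a factor in $[0,1]$, and the factor is 1 on class 1. By (9),

$$g'(t)(t-\zeta)\ge\tfrac12P(t)-CR^2\zeta^2.$$

So class 1 contributes at most $CZ$, and $\|\pi(w)\|^2\le CZ$.

Let $B_Q$ be the set of sites in $Q^+$ with $|z-y|>h$ or $|u-y|>h$. At such a site $|z-y|>h/2$ or $|w|>h/2$. Lemma 6 and the bound on $\pi(w)$ give

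$$h^2\sum_Q|B_Q|\le CZ.\tag{12}$$

*Class 2.* Take

$$\phi=\alpha\,[\pi(u-y)-\pi(z-y)],\qquad\alpha=\eta_Q\,\chi(z-y).$$

This function is supported in $B_Q$, and $w\phi\ge0$. So the right side of (11) is at most $\sum_{B_Q}((c-z)^2+Ch^2)$. On a bond outside $J$ that touches $B_Q$,

$$D\phi=\bar\alpha\,D\pi(u-y)+O(|\zeta|+h/R),$$

where $\bar\alpha$ is the mean of $\alpha$ over the two ends. After multiplication by $g'(t)$, the first term is non-negative, and it equals $P(t)$ on the class 2 bonds of $Q$. The error becomes at most $C(Rh|\zeta|+h^2)\le C(Z_e+h^2)$. Summing over $Q$ and using (12), we find that class 2 contributes at most $CZ$.

*Class 3.* Local minimality gives, for every $\phi$,

$$\sum_{q<|t_e|<h}\frac{|D\phi_e|^2}{h|t_e|}\le2\|\phi\|^2+3R^2\sum_{|t_e|\le q}|D\phi_e|^2.\tag{13}$$

At the junctions $|t|=q$ and $|t|=h$, the larger one-sided second derivative has been used. By adding components, (13) also holds for the vector-valued function

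$$\phi=h\,\eta_Q\,\chi(u-y)\,\big(\cos(u/h),\ \sin(u/h)\big).$$

It is supported in $B_Q$, and $|D\phi|\le Ch/R$ when $|t|\le q$. So the right side of (13) is at most $Ch^2|B_Q|$.

On a class 3 bond of $Q$ we have $|D\phi|=2h|\sin(t/2h)|\ge|t|/2$. Hence the sum of $|t|/h$ over those with $|t|>q$ is at most $Ch^2|B_Q|$, and $P(t)\le3k|t|/h$. Those with $|t|\le q$ have their ends in $B_Q$ and $P\le3h^2$. By (12), class 3 contributes at most $CkZ$.
**End of proof**

Let $a=L^{-1/2}$ and $\varphi(t)=\min(\lambda t^2,|t|/a,1)$. Then $\varphi\le f$. Since $\lambda a^4=1$,

$$\min(|t|/a,1)\le\varphi(t)+a^2.\tag{14}$$

**Lemma 8** *For every image $u$, its rounding satisfies $E(\hat u)\le2\|u-c\|^2+CS$, where $S=\sum_e\varphi(Du_e)$.*

**Proof** Lemma 6 with $\rho=L$ and $b=a$ gives

$$\sum_Q\sum_{i\in Q^+}\min((u_i-y_Q)^2,a^2)\le CS.$$

If $Q'$ is a neighbour of $Q$, then $Q\subset Q^+\cap Q'^+$. It follows that $\sum_Q|Q|\min(\delta_Q^2,a^2)\le CS$. On $Q$ we have $|Y-y_Q|\le\min(\delta_Q,a)$, so

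$$\sum_i\min((u_i-Y_i)^2,a^2)\le CS.\tag{15}$$

If the ends of a bond lie in tiles $Q,Q'$ with $\delta_Q,\delta_{Q'}\le a$, then $|DY|\le C(\delta_Q+\delta_{Q'})/L$. On a tile with $\delta_Q>a$ the image $Y$ is constant, and at most $2d|Q|/L=2d|Q|a^2$ bonds leave the tile. Hence $\sum f(DY)\le CS$.

Put $v=\hat u-Y$. For every $\vartheta\in[0,\frac12]$ we have $|\hat u-u|\le\min(|u-Y|,a)$, so $\|\hat u-u\|^2\le CS$. Also $v$ vanishes where $|u-Y|<a/2$. By (15), at most $CS/a^2$ bonds touch the other sites.

For uniformly random $\vartheta$, such a bond has $Dv\ne0$ with probability at most $\min(2|Du-DY|/a,1)$. By (14), the expected number of bonds with $Dv\ne0$ is at most $CS$, and the chosen $\vartheta$ does no worse. Finally, $f(D\hat u)\le f(DY)+1_{Dv\ne0}$.
**End of proof**

**Proof of Theorem 2** Since $g_0\le f$ and $g_1=40d\,g_0$, we have $E_1(u^1)\le40dE^*$. By (10) and Lemma 7, every image $z$ gives

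$$E_K(u^K)\le CE^*+C\sum_{1\le k<K}k\Big(\|c-z\|^2+\sum_e\min(R_k^2(Dz_e)^2,k)\Big),\tag{16}$$

where $R_k=\exp k$. In both parts of the theorem, $\exp(k/2)\le R_k/k<\lambda$ for $1\le k<K$. Hence $K\le1+2\log\lambda$. Integration of (3) also gives

$$g_k(t)\ge C^{-1}\min(R^2t^2,|t|/h,1).\tag{17}$$

(a) Here $R_k<kL$ for $1\le k<K$. Since $R_k$ grows geometrically, $\sum_{k<K}kR_k^2\le CK^3\lambda$. Taking $z=u^*$ in (16) gives $E_K(u^K)\le CK^3E^*$. At stage $K$ we have $R\ge L$ and $h\le a$, so (17) gives $\varphi\le Cg_K$. Lemma 8 completes this part.

(b) Round $u^*$ to a uniformly shifted copy of $a\mathbb Z$. By (14), some shift gives an image $z$ with $Dz\ne0$ on at most $E^*+dna^2$ bonds. It also has $\|c-z\|^2\le2E^*+2na^2$. Then (16) gives $E_K(u^K)\le CK^3(E^*+n/L)$. At stage $K$ we have $R\ge L$ and $h\le1/L$, so (17) gives $f\le Cg_K$, and therefore $E(u^K)\le CE_K(u^K)$.
**End of proof**
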